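# On Unavoidable Gaps for the Two-way Gaussian Interference Channel under Partial and Full Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Devroye bounded by constants the gain from adaptation in the symmetric two-way Gaussian interference channel. They left open the forms of partial adaptation in which one transmitter of each direction is restricted. We study how far such constants can be reduced. When only two cross-linked nodes adapt and $\mathtt{INR}\ge 2\,\mathtt{SNR}+1$, we prove the outer bound

$$R_{sym}\le \tfrac12\max_{0\le\rho\le1}\log\Big[\big(1+\mathtt{SNR}+\mathtt{INR}+2\rho\sqrt{\mathtt{SNR}\cdot\mathtt{INR}}\big)(1-\rho^2)\Big].$$

For positive real gains with a fixed ratio $\mathtt{INR}/\mathtt{SNR}>2$, we achieve this bound to within a gap that vanishes at high SNR. For this model, in strong interference with $\mathtt{INR}\ge 2\,\mathtt{SNR}+1$, the best constant gap for non-adaptive codes is therefore exactly $0.112\ldots$ bit per user per direction. Under full adaptation, the known one-bit gap in strong interference cannot be reduced below $\frac14\log_2\frac{27}{16}=0.188\ldots$ bit. The coding scheme uses secure computation to correlate the channel inputs, although the channel has no secrecy constraint.

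## I. Introduction

A full-duplex node listens while it transmits, so it may adapt its inputs to what it has heard [1]. On the point-to-point Gaussian two-way channel this gains nothing [2].

With two interfering pairs there is a tradeoff. Adaptation can correlate the inputs of one direction, which then combine coherently. However, the feedback that creates the correlation displaces data in the other direction. A constant-gap theorem shows that the net gain is bounded, but does not say whether it is positive. We compute the net gain in one setting and bound it from below in others.

### A. Previous work on constant gaps

In the two-way interference channel (IC), nodes 1 and 3 transmit to nodes 2 and 4 in the $\rightarrow$ direction, and receive from them in the $\leftarrow$ direction. For the symmetric Gaussian channel, Cheng and Devroye [3], [4] proved that non-adaptive codes lose at most the following, per user per direction:

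- 1 bit against full adaptation in strong interference;
- 1.5 bits against full adaptation in part of the weak regime;
- 2 bits in every regime when only nodes 2 and 4 adapt.

Up to relabeling, there are two other ways to choose two adaptive nodes: a communicating pair $\{1,2\}$ or a cross-linked pair $\{1,4\}$. Both are posed as open in [3, Sec. II].

### B. Contributions

We obtain the following results for the symmetric channel.

a) **Cross-linked pair.** We find the symmetric capacity to within $o(1)$ at high SNR, for positive real gains and any fixed $\mathtt{INR}/\mathtt{SNR}>2$. It strictly exceeds the non-adaptive capacity. Over all strong-interference channels with $\mathtt{INR}\ge2\,\mathtt{SNR}+1$ and arbitrary phases, the supremum of the gain is $0.112\ldots$ bit.

b) **Communicating pair.** The same inner bound holds, so this form of partial adaptation is also useful. We do not prove a matching converse.

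c) **Full adaptation.** For positive real gains, fixed $\mathtt{INR}/\mathtt{SNR}>2$ and high SNR, four adaptive nodes do strictly better than a cross-linked pair. Neither the 1-bit nor the 1.5-bit gap above can be reduced below $0.188\ldots$ bit by any non-adaptive code.

d) **Nodes 2 and 4.** A short argument shows that this form of adaptation gives exactly no gain, in every regime.

### C. Related Work

Suh, Wang and Tse [5] found interaction gains in the linear deterministic model when the two directions differ. Suh, Cho and Tse [6] determined the region of forward and backward sum-rates for that model. When the directions have equal parameters, their theorem gives no gain in symmetric rate, so that model does not show the gains found here. The Gaussian IC with free output feedback is treated in [7].

Our scheme correlates independent codewords by selection. This is Marton's idea [8], and Noorzad, Effros and Langberg [9] applied it to a multiple-access channel with an external "cooperation facilitator". The two-way IC has no such node. We make a receiver act as one by using additive randomized encodings, introduced by Halevi, Ishai, Kushilevitz and Rabin [10]. We rely on the theorem of Bitansky, Erabelli, Garg and Ishai [11] that statistically secure encodings exist for all finite functions. Computing sums over the air with linear codes follows [12], and band-limited densities were used to hide the summands in [13].

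The converse uses a dependence-balance argument in the spirit of [14]. It also uses Talagrand's inequality [15], applied to one-way ICs in [16], and a Gaussian smoothing step like that of [17].

## II. Channel Model

After each node subtracts its own signal, the outputs are

$$\begin{aligned}
Y_1&=g_{21}X_2+g_{41}X_4+Z_1, & Y_2&=g_{12}X_1+g_{32}X_3+Z_2,\\
Y_3&=g_{23}X_2+g_{43}X_4+Z_3, & Y_4&=g_{14}X_1+g_{34}X_3+Z_4.
\end{aligned}$$

The noises are i.i.d. $\mathcal{CN}(0,1)$. Over a block of length $n$, the inputs satisfy $\sum_i\mathbb E|X_{j,i}|^2\le n$. The direct gains $g_{12},g_{21},g_{34},g_{43}$ have modulus $s=\sqrt{\mathtt{SNR}}>0$, and the cross gains have modulus $b=\sqrt{\mathtt{INR}}>0$. The gains are *positive* if each equals its modulus.

The messages $M_{12},M_{21},M_{34},M_{43}$ are independent and uniform, and $M_{jk}$ goes from node $j$ to node $k$ at rate $R_{jk}$. Let $J$ be the set of adaptive nodes. For $j\in J$, the input $X_{j,i}$ is a function of node $j$'s message and $Y_j^{i-1}$. The other nodes are *restricted*: their inputs depend only on their messages. Each node decodes from its outputs and its own message, with vanishing average error probability.

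*Symmetric capacity.* Let $C_J$ be the supremum of the achievable values of

$$R_{sym}=\frac{R_{12}+R_{34}}2=\frac{R_{21}+R_{43}}2.$$

We write $C_{\rm full}$ when all four nodes adapt. *Strong interference* means $\mathtt{SNR}\le\mathtt{INR}\le\mathtt{SNR}(1+\mathtt{SNR})$. In that regime the non-adaptive capacity is [18]

$$C_\emptyset=\tfrac12\log(1+s^2+b^2).\tag{1}$$

The gains from adaptation will be expressed through

$$G_k(\beta)=\max_{0\le\rho<1}\Big[\tfrac12\log(1+\beta\rho)+\tfrac1{2k}\log(1-\rho^2)\Big],\qquad k=1,2.\tag{2}$$

Both functions are continuous and increasing, and $0<G_1(\beta)<G_2(\beta)$ for $\beta>0$. Logarithms are natural, and numerical values are quoted in bits.

## III. Outer bounds

In this section, signals without a time index are length-$n$ vectors.

The usual strong-interference argument lets a receiver decode the interference because it hears it over the better link. Under adaptation this argument fails, since the interfering input may depend on that receiver's noise. The first lemma bounds the effect of this dependence.

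**Lemma 1.** *Let $A$ be finite-valued, $T$ arbitrary and $X\in\mathbb C^n$. Let $N,N'\sim\mathcal{CN}(0,I_n)$, where $N'$ is independent of $(A,T,X)$ but $N$ need not be. For $0<\sigma<1$,*

$$H(A|T,X+\sigma N)\le H(A|T,X+N')+\frac{\sigma^2}{1-\sigma^2}\,I(N;A,T,X).$$

*Proof.* Let $q(\cdot|t,y)$ be the posterior of $A$ given $T=t$ and $X+N'=y$. Let $W\sim\mathcal{CN}(0,(1-\sigma^2)I_n)$ be independent of everything else, with density $\varphi$. Define the probability vector $\bar q(\cdot|t,y)=\mathbb E\,q(\cdot|t,y+W)$. For every $\Delta\in\mathbb C^n$, Jensen's inequality gives

$$\begin{aligned}\log\bar q(\cdot|t,y+\Delta)&=\log\mathbb E\Big[q(\cdot|t,y+W)\frac{\varphi(W-\Delta)}{\varphi(W)}\Big]\\&\ge\mathbb E\log q(\cdot|t,y+W)-\frac{\|\Delta\|^2}{1-\sigma^2}.\end{aligned}$$

Talagrand's inequality [15] states that any law $P$ on $\mathbb C^n$ can be coupled with $\mathcal{CN}(0,I_n)$ at mean squared distance at most $D(P\|\mathcal{CN}(0,I_n))$. Apply it to the law of $N$ given $(A,T,X)$. This realizes $N'$, still independent of $(A,T,X)$, so that

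$$\mathbb E\|N-N'\|^2\le I(N;A,T,X).$$

Taking $y=X+\sigma N'$ and $\Delta=\sigma(N-N')$, we get

$$\begin{aligned}H(A|T,X+\sigma N)&\le-\mathbb E\log\bar q(A|T,X+\sigma N)\\&\le-\mathbb E\log q(A|T,X+\sigma N'+W)+\frac{\sigma^2}{1-\sigma^2}I(N;A,T,X).\end{aligned}$$

The vector $\sigma N'+W$ is $\mathcal{CN}(0,I_n)$ and independent of $(A,T,X)$. Hence the first term equals $H(A|T,X+N')$. ∎

The second lemma weighs coherent gain against dependence between the inputs. Put

$$V(\rho)=1+s^2+b^2+2\rho sb,\qquad \Phi=\max_{0\le\rho\le1}V(\rho)(1-\rho^2).$$

**Lemma 2.** *Let $Y=gX+g'X'+Z$, with $|g|=b$, $|g'|=s$, $Z\sim\mathcal{CN}(0,I_n)$ and $\mathbb E\|X\|^2,\mathbb E\|X'\|^2\le n$. Suppose that $Z_i$ is independent of $(X_i,X_i')$ for each $i$. Then*

$$h(Y)-h(Z)\le n\log\Phi+I(X;X')+\frac{I(Z;X,X')}{1+s^2+b^2}.$$

*Proof.* We may assume that both mutual informations are finite. Let $\rho_*\in(0,1)$ attain $\Phi$, and set $v=V(\rho_*)$ and $\tau=v-1$. Stationarity at $\rho_*$ gives

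$$v\rho_*=sb(1-\rho_*^2).\tag{3}$$

Let $\tilde Y=Y+W$, where $W\sim\mathcal{CN}(0,\tau I_n)$ is independent of everything else. Put $c=\frac1n\sum_i\mathbb E[X_i\overline{X_i'}]$, $\rho=|c|$ and $V=V(\rho)$. Then $\mathbb E\|Y\|^2\le nV$. Estimating $W$ by $\tau\tilde Y/(V+\tau)$ gives

$$h(Y)-h(\tilde Y)=h(W|\tilde Y)-h(W)\le n\log\frac V{V+\tau}.\tag{4}$$

The inequality $I(X;X'|\tilde Y)\ge0$ is equivalent to

$$h(\tilde Y)\le I(X;X')+h(\tilde Y|X)+h(\tilde Y|X')-h(\tilde Y|X,X').\tag{5}$$

Both $\mathbb E\|X'-\bar cX\|^2$ and $\mathbb E\|X-cX'\|^2$ are at most $n(1-\rho^2)$. Therefore

$$\begin{aligned}h(\tilde Y|X)&\le n\log\pi e\big(v+s^2(1-\rho^2)\big),\\ h(\tilde Y|X')&\le n\log\pi e\big(v+b^2(1-\rho^2)\big).\end{aligned}\tag{6}$$

Let $\mu=I(Z;X,X')/n$. The conditional entropy power inequality and concavity of the logarithm give

$$h(\tilde Y|X,X')\ge n\log\pi e(e^{-\mu}+\tau)\ge n\log(\pi ev)-n\mu/v.\tag{7}$$

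Combining (4)–(7), we obtain $h(Y)-h(Z)\le n\log\Psi(\rho)+I(X;X')+n\mu/v$, where

$$\begin{aligned}\Psi(\rho)&=\frac V{V+\tau}\cdot\frac{\big(v+s^2(1-\rho^2)\big)\big(v+b^2(1-\rho^2)\big)}{v}\\&=V(1-\rho^2)+\frac{V\big(v\rho-sb(1-\rho^2)\big)^2}{v(V+\tau)}.\end{aligned}$$

The first form shows that $\log\Psi$ is concave on $[0,1]$. The second form and (3) show that $\Psi(\rho_*)=\Phi$ and $\Psi'(\rho_*)=0$. Thus $\Psi\le\Phi$. Finally, $v\ge1+s^2+b^2$. ∎

**Theorem 3** (Outer bound: cross-linked pair). *If $\mathtt{INR}\ge2\,\mathtt{SNR}+1$, then for all phases*

$$C_{\{1,4\}}\le\tfrac12\log\Phi=\tfrac12\log(1+s^2+b^2)+G_1\Big(\frac{2sb}{1+s^2+b^2}\Big).\tag{8}$$

*Proof.* Let $\mathbf M$ denote all four messages, and let $h_0=n\log\pi e$. Define

$$\ell_1=I(Z_4;\mathbf M,Y_1),\qquad \ell_4=I(Z_1;\mathbf M,Y_4).$$

These measure what each adaptive node learns about the other's noise.

Since nodes 2 and 3 are restricted, $(\mathbf M,Z_4,Y_1^{i-1})$ determines $X_{2,i}$ and $X_{4,i}$. It is also independent of $Z_{1,i}$. Hence $h(Y_1|\mathbf M,Z_4)=h_0$, and

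$$h(Y_1|\mathbf M)=h_0+\ell_1.\tag{9}$$

In particular, $\ell_1$ is finite. Next, $X_1$ is a function of $(M_{12},Y_1)$ and $X_3$ is a function of $M_{34}$, so

$$h(Y_1|M_{12},M_{34})=h(Y_1|M_{12})-I(M_{34};M_{12},Y_1)\le h(Y_1)-I(X_1;X_3).\tag{10}$$

Let $T=(M_{12},M_{34},M_{21})$ and $X=g_{43}X_4$. Given $T$, the input $X_2$ is known. Thus $Y_3$ is equivalent to $X+Z_3$, and $Y_1$ is equivalent to $X+(g_{43}/g_{41})Z_1$. The noise $Z_3$ is independent of $(\mathbf M,X)$ because node 3 is restricted. Also, $I(Z_1;\mathbf M,X)\le\ell_4$. Lemma 1 with $\sigma=s/b$, and Fano's inequality at node 3, give

$$H(M_{43}|T,Y_1)\le\frac{s^2}{b^2-s^2}\,\ell_4+o(n).\tag{11}$$

Now

$$\begin{aligned}n(R_{21}+R_{43})&\overset{(a)}\le I(M_{21},M_{43};Y_1|M_{12},M_{34})+H(M_{43}|T,Y_1)+o(n)\\&\overset{(b)}\le h(Y_1)-h_0-I(X_1;X_3)-\ell_1+\frac{s^2}{b^2-s^2}\ell_4+o(n).\end{aligned}$$

Here (a) uses Fano's inequality for $M_{21}$ at node 1, and (b) uses (9)–(11). Exchanging $1\leftrightarrow4$ and $2\leftrightarrow3$ gives

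$$n(R_{12}+R_{34})\le h(Y_4)-h_0-I(X_4;X_2)-\ell_4+\frac{s^2}{b^2-s^2}\ell_1+o(n).$$

Add the two bounds. Apply Lemma 2 to $Y_4$, using $I(Z_4;X_1,X_3)\le\ell_1$, and to $Y_1$, using $I(Z_1;X_4,X_2)\le\ell_4$. The terms $I(X_1;X_3)$ and $I(X_4;X_2)$ cancel, leaving

$$4nR_{sym}\le2n\log\Phi-(\ell_1+\ell_4)\Big[\frac{b^2-2s^2}{b^2-s^2}-\frac1{1+s^2+b^2}\Big]+o(n).$$

The bracket is nonnegative when $b^2\ge2s^2+1$. ∎

**Remark 4.** By (10), each bit of dependence between the $\rightarrow$ inputs costs one bit in the bound on the $\leftarrow$ sum-rate. This is the source of the factor $1-\rho^2$. The fully adaptive bound of [3] has the same form as a perfect-feedback bound and contains no such cost.

**Theorem 5** (Outer bound: nodes 2 and 4). *If $J=\{2,4\}$, the capacity region is the product of the two one-way IC capacity regions. In particular, $C_{\{2,4\}}=C_\emptyset$.*

*Proof.* The product region is achievable without adaptation. For the converse, the $\rightarrow$ code is already a one-way code, and the receivers' own messages are independent of its signals.

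For the $\leftarrow$ direction, let $\Omega=(M_{12},M_{34},Z_2,Z_4)$. It determines $Y_2$ and $Y_4$, and it is independent of $(M_{21},M_{43},Z_1,Z_3)$. Hence $X_2$ and $X_4$ are independent given $\Omega$. Fano's inequality gives

$$nR_{21}\le I(X_2;Y_1|\Omega)+o(n),\qquad nR_{43}\le I(X_4;Y_3|\Omega)+o(n).$$

The one-way IC achieves these two mutual informations at the same average powers. One codes over $n$-letter symbols, treats interference as noise, and uses $\Omega$ as a coded time-sharing variable. ∎

## IV. Capacity to within a vanishing gap

We now prove an inner bound that meets (8) at high SNR for positive gains. The resulting gaps are collected in Table I.

**Theorem 6** (Inner bound). *Let the gains be positive, with $b=as$ for a fixed $a>0$, $a\ne1$. Put $\beta=2a/(1+a^2)$. Then*

$$\liminf_{s\to\infty}\Big[C_J-\tfrac12\log(1+s^2+b^2)\Big]\ge G_k(\beta),$$

*where $k=1$ for $J=\{1,4\}$ or $J=\{1,2\}$, and $k=2$ for full adaptation.*

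In the scheme, one transmitter prepares many candidate signals. A receiver tells it which candidate is correlated with the other transmitter's signal. The receiver must learn little beyond this index, because a signal it can predict carries no new information when sent. The channel uses spent on finding the index must also carry data at almost full rate. Subsections A and B meet these two requirements.

With positive gains, the real and imaginary parts form two separate real channels. We run the scheme independently on each, normalized to unit power and unit noise variance.

### A. Selecting correlated inputs from a sum

We use the two-party case of the main result of [11].

**Theorem 7** (Bitansky, Erabelli, Garg and Ishai). *Let $F$ be a function on a product $\mathcal U\times\mathcal U'$ of finite sets, and let $\epsilon>0$. There exist a finite abelian group, independently randomized maps $\mathrm{Enc},\mathrm{Enc}'$ into it, a decoder, and laws $\nu_z$ with the following property. For every $(u,u')$, the sum $\mathrm{Enc}(u)+\mathrm{Enc}'(u')$ decodes to $F(u,u')$ with probability at least $1-\epsilon$, and its law is within total variation $\epsilon$ of $\nu_{F(u,u')}$.*

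We may replace the group by $\mathbb Z^d$, with finitely-valued encodings. To see this, write the group as a product of $d$ cyclic groups. In a factor $\mathbb Z_q$, each party takes its representative in $\{0,\dots,q-1\}$ and adds $q$ times an independent uniform element of $\{0,\dots,P-1\}$. The integer sum determines the group sum. Beyond that, it depends on the encodings only through a carry, which changes its law by at most $1/P$ per coordinate. Taking $P$ large preserves both properties.

**Lemma 8.** *Fix $\rho\in(0,1)$ and $\delta>0$, and put $R_\rho=-\frac12\log(1-\rho^2)$. There exist integers $m,L,d$ and independent pairs $(\xi,A)$ and $(\eta,A')$ as follows. The entries of $\xi=(\xi_1,\dots,\xi_L)$ and $\eta$ are i.i.d. $\mathcal N(0,I_m)$, and $A,A'\in\mathbb Z^d$ are finitely-valued. The sum $\Sigma=A+A'$ determines an index $K\in\{1,\dots,L\}$, and*

$$\log L\le m(R_\rho+\delta),\qquad I(\xi,\eta;\Sigma)\le m(R_\rho+2\delta),\tag{12}$$

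$$\Big|\tfrac1m\mathbb E\|\xi_K\|^2-1\Big|<\delta,\qquad\Big|\tfrac1m\mathbb E\langle\xi_K,\eta\rangle-\rho\Big|<\delta.\tag{13}$$

*Proof.* Let $L=\lfloor e^{m(R_\rho+\delta)}\rfloor$. Call $j$ good if $\|\xi_j\|^2/m$ and $\langle\xi_j,\eta\rangle/m$ are within $\delta/2$ of $1$ and $\rho$ respectively. Given a typical $\eta$, the indices are good independently. By the spherical cap estimate, each is good with probability at least $e^{-mR_\rho-o(m)}$. So a good index exists with probability tending to one.

Let $F$ be the first good index, or $1$ if there is none. By Cauchy–Schwarz, (13) holds with $F$ in place of $K$ for large $m$. Fix such an $m\ge1/\delta$.

With $m$ and $L$ fixed, the strict inequalities (13) survive any change of the index on an event of small enough probability. We may therefore take $F$ to be a function of finite quantizations $u$ of $\xi$ and $u'$ of $\eta$. Apply Theorem 7 to this function. Let $A,A'$ be the integer encodings, and let $K$ be the decoder's output. For small $\epsilon$, (13) holds.

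Finally, couple $\Sigma$ with a sample from $\nu_F$ so that they differ with probability at most $\epsilon$. Conditioning on whether they differ gives

$$I(u,u';\Sigma|F)\le\log2+\epsilon\log|\mathcal U\times\mathcal U'|\le1$$

for small $\epsilon$. Hence $I(\xi,\eta;\Sigma)=I(u,u';\Sigma)\le\log L+1$, which gives (12). ∎

### B. Delivering the sum without losing rate

The next lemma sends order $\log s$ such sums in one real channel use, while both outputs keep almost full entropy.

**Lemma 9.** *Fix $a\ne1$, $\delta>0$ and the law of $\Sigma$. There is a constant $c>0$ and an integer $r\sim c\log s$ with the following property. Suppose the two transmitters of one direction hold integer vectors whose sum $\Sigma^r$ consists of $r$ i.i.d. copies of $\Sigma$. Designate either receiver, and call its output $Y$ and the other receiver's output $Y'$. Using independent public randomness $Q$, private randomness, and one real channel use of power at most 1, the transmitters can ensure that:*

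1. *Given $Q$ and both vectors, the law of $Y$ depends only on $(Q,\Sigma^r)$, and the law of $Y'$ is fixed.*
2. *$\Sigma^r$ can be decoded from $(Y,Q)$ with error probability tending to $0$ as $s\to\infty$.*
3. *For large $s$, $h(Y|Q)\ge\log s-3\delta r$ and $h(Y')\ge\log s-O(1)$.*

*Proof.* Write $Y=sU+Z$ and $Y'=sU'+Z'$, where

$$U=\alpha X+\gamma X',\qquad U'=\gamma X+\alpha X',\qquad\{\alpha,\gamma\}=\{1,a\}.$$

Let $f(x)=\frac3{2\pi}(\sin x/x)^4$. This density has second moment $3/4$, and its characteristic function $\hat f$ vanishes outside $[-4,4]$. Let $w$ be the common density of $U$ and $U'$ when $X,X'$ are i.i.d. with density $f$. It is bounded and has finite variance, so $h(w)$ is finite.

*Input laws.* Fix a large $\Lambda$, depending only on $a$, and let $t=\lfloor\log s/(2\log\Lambda)\rfloor$. Given phases $\theta,\theta'\in(\mathbb R/2\pi\mathbb Z)^t$, the transmitters draw $X$ and $X'$ independently from the Riesz products

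$$f(x)\prod_{j=1}^t\big(1+\cos(\Lambda^j\alpha x-\theta_j)\big),\qquad f(x)\prod_{j=1}^t\big(1+\cos(\Lambda^j\gamma x-\theta'_j)\big).$$

For $p\in\{-1,0,1\}^t$, put $\lambda_p=\sum_jp_j\Lambda^j$ and $|p|=\sum_j|p_j|$. The Fourier transform of the first product is

$$\sum_p2^{-|p|}e^{-ip\cdot\theta}\hat f(\omega+\alpha\lambda_p),$$

and that of the second is analogous. For large $\Lambda$, only $p=0$ contributes near $\omega=0$. Both products are thus probability densities with second moment $3/4$.

*Output laws.* Multiply the two expansions. In the characteristic functions of $U$ and $U'$, the $(p,p')$ term vanishes unless, respectively,

$$|\lambda_p-\lambda_{p'}|\le\tfrac4\alpha+\tfrac4\gamma,\qquad\big|\tfrac\alpha\gamma\lambda_p-\tfrac\gamma\alpha\lambda_{p'}\big|\le\tfrac4\alpha+\tfrac4\gamma.$$

Each left side has the form $|\sum_jc_j\Lambda^j|$, with the $c_j$ in a finite set depending only on $a$. For large $\Lambda$ the highest nonzero term dominates, uniformly in $t$, so all $c_j$ must vanish. For $U$ this forces $p=p'$. For $U'$ it forces $p=p'=0$, because $\alpha\ne\gamma$.

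Therefore $U'$ has density $w$ whatever the phases. The density of $U$ is $w(y)e^{T(y,\phi)}$, where $\phi=\theta+\theta'$ and

$$T(y,\phi)=\sum_{j=1}^t\log\big(1+\tfrac12\cos(\Lambda^jy-\phi_j)\big).$$

If $\phi$ is uniform, then $U\sim w$, and the angles $\Lambda^jU-\phi_j$ are i.i.d. with density $(1+\frac12\cos\psi)/2\pi$. So $T(U,\phi)$ is a sum of $t$ bounded i.i.d. terms with mean

$$\kappa=\frac1{2\pi}\int_0^{2\pi}\big(1+\tfrac12\cos\psi\big)\log\big(1+\tfrac12\cos\psi\big)\,d\psi>0,$$

and $h(U|\phi)=h(w)-t\kappa$.

*Coding.* Let $H=H(\Sigma)$ and $r=\lfloor t\kappa/(H+2\delta)\rfloor$. Let $Q$ consist of a $t\times rd$ matrix $\Gamma$ and a vector $\theta_0$, all entries being independent uniform phases. Transmitters holding $\mathbf A$ and $\mathbf A'$ use

$$\theta=\Gamma\mathbf A+\theta_0,\qquad\theta'=\Gamma\mathbf A'.$$

Then $\phi=\Gamma\Sigma^r+\theta_0$, which proves property 1.

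The decoder searches a typical set of at most $e^{r(H+\delta/2)}$ sequences $\sigma$ for the unique one with

$$T(Y/s,\Gamma\sigma+\theta_0)>r(H+\delta).$$

Replacing $U$ by $Y/s$ changes $T$ by at most $2\Lambda^t|Z|/s\le2|Z|/\sqrt s$. The true sequence therefore passes with probability tending to one.

For a wrong $\sigma$, the vector $\Gamma\sigma+\theta_0$ is uniform and independent of $(\phi,Y)$, so $\mathbb E\,e^T=1$. By Markov's inequality it passes with probability at most $e^{-r(H+\delta)}$. A union bound proves property 2.

Fano's inequality now gives

$$h(Y|Q)=I(\Sigma^r;Y|Q)+h(Y|Q,\Sigma^r)\ge rH-o(r)+\log s+h(w)-t\kappa.$$

This is at least $\log s-3\delta r$ for large $s$. Also, $h(Y')\ge\log s+h(w)$. ∎

### C. Proof of Theorem 6

Fix $\rho\in(0,1)$ and a small $\delta>0$. Constants in $O(\delta)$ depend only on $a$ and $\rho$, and $o(\cdot)$ refers to $s\to\infty$. Take $m,L$ from Lemma 8 and $r$ from Lemma 9. Fix an even integer $N$ so large that $B=Nr\ge\delta^{-1}\log s$ for all large $s$.

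We describe one frame in the $\rightarrow$ direction. The $\leftarrow$ direction runs an independent copy at the same time.

A frame uses $B$ independent copies of the variables in Lemma 8, which we call blocks. In each block one transmitter, the *selector*, draws $(\xi,A)$, and the other draws $(\eta,A')$.

- If $k=1$, exactly one transmitter and one receiver of this direction lie in $J$. That transmitter is always the selector, and that receiver is the *helper*.
- If $k=2$, each transmitter is the selector in half of the blocks, and both receivers are helpers.

**Phase 1 ($kN$ uses).** Split the blocks into $N$ groups of $r$. For each group and each helper, apply Lemma 9 with that helper designated. Each application uses fresh public and private randomness, but the encodings $A,A'$ stay the same. Each helper decodes $\Sigma^B$ and computes the indices $K^B$.

**Phase 2 ($N_2$ uses).** The helpers return the indices over the $\leftarrow$ links, using pulse amplitude modulation with $\lceil s^{1/(1+\delta)}\rceil$ points. If $k=1$, the restricted nodes are silent. If $k=2$, both helpers know all the indices. They precode with a fixed multiple of the inverse of $\left(\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right)$, and so serve both selectors at once. It suffices to take

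$$N_2=\Big\lceil\frac{(1+\delta)B\log L}{k\log s}\Big\rceil,\qquad\text{so that}\qquad N_2\log s\le Bm\big(R_\rho/k+O(\delta)\big).\tag{14}$$

The number $N_2$ is bounded, and the received constellation spacing tends to infinity. Hence the selectors' indices $\hat K$ equal $K^B$ with probability $1-o(1)$. By Fano's inequality, $H(\hat K|\Sigma^B)=o(B)$.

**Phase 3 ($Bm$ uses).** In each block, the selector sends the indicated candidate $\xi_j$, and the other transmitter sends $\eta$.

The frame length is $n_f=kN+N_2+Bm=Bm(1+o(1))$. No node outside $J$ uses its outputs to form an input.

*Information per frame.* Let $W_1,W_3$ be all the private random variables of nodes 1 and 3, and let $Q$ be all the public randomness. Fix either receiver. Let $\mathbf Y=(Y^{(1)},Y^{(3)})$ be its outputs in Phases 1 and 3. Their law does not involve the variables of the opposite direction.

The inputs in these two phases are functions of $(W_1,W_3,Q,\hat K)$, so

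$$h(\mathbf Y|W_1,W_3,Q)\le\tfrac12(kN+Bm)\log2\pi e+o(B).\tag{15}$$

By Lemma 9, the coordinates of $Y^{(1)}$ are independent given $Q$, and

$$h(Y^{(1)}|Q)\ge kN\log s-3\delta B-o(B).\tag{16}$$

Let $\Xi$ collect all the vectors $\xi,\eta$, and put $\Omega=(Y^{(1)},Q,\Sigma^B,\hat K)$. Property 1 of Lemma 9 gives $I(\Xi;Y^{(1)},Q|\Sigma^B)=0$. By (12),

$$I(\Xi;\Omega)\le Bm(R_\rho+2\delta)+o(B).$$

Let $X_1,X_3$ now denote the Phase 3 inputs. By (13) and Cauchy–Schwarz, their time-averaged second-moment matrix is entrywise within $\delta+o(1)$ of $\mathsf K_\rho=\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$.

Given $\Omega$, the pair $(X_1,X_3)$ is a fixed subvector of the standard Gaussian vector $\Xi$. Data processing gives

$$\mathbb E\,D\big(P_{X_1X_3|\Omega}\,\|\,\mathcal N(0,I_{2Bm})\big)\le I(\Xi;\Omega).$$

It follows that

$$h(X_1,X_3|\Omega)\ge Bm\big[\log2\pi e-R_\rho-O(\delta)\big].\tag{17}$$

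Up to $O(\delta)$ per symbol, this is the entropy of a Gaussian pair with covariance $\mathsf K_\rho$.

Write $Y^{(3)}=sU+Z$. Let $U^\perp$ be a fixed nonzero linear combination of $X_1,X_3$ that is uncorrelated with $U$ under $\mathsf K_\rho$. We have $h(U|\Omega)\ge h(U,U^\perp|\Omega)-h(U^\perp)$. Bound the first term by (17) and a linear change of variables, and the second by the Gaussian maximum-entropy bound. Since $U$ has variance $1+a^2+2a\rho$ under $\mathsf K_\rho$,

$$\begin{aligned}h(Y^{(3)}|Y^{(1)},Q)&\ge h(sU|\Omega)\\&\ge Bm\Big[\log s+\tfrac12\log2\pi e(1+a^2+2a\rho)-O(\delta)\Big].\end{aligned}\tag{18}$$

Combining (14), (15), (16) and (18), we obtain at both receivers

$$\frac{I(W_1,W_3;\mathbf Y|Q)}{n_f}\ge R^*:=\log s+\tfrac12\log(1+a^2+2a\rho)-\frac{R_\rho}k-O(\delta).\tag{19}$$

For the single-user terms, condition on $(W_3,Q,\hat K)$ instead of $\Omega$. This fixes $X_3$ and reveals at most $B\log L$ nats about node 1's Gaussian vectors. The same divergence argument gives

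$$I(W_1;\mathbf Y|W_3,Q)\ge I(W_1;Y^{(3)}|W_3,Q)\ge Bm\big(\log s-O(1)\big).$$

This exceeds $n_fR^*/2$ for large $s$. The same holds with nodes 1 and 3 exchanged.

*Outer code.* Successive frames form a memoryless channel with independent inputs $W_1,W_3$ and time-sharing variable $Q$. Use independent random codebooks over these inputs, and let each receiver decode both messages. By the multiple-access coding theorem [19], each user achieves any rate below $R^*/2$ per real use, that is, below $R^*$ per complex use. All the private randomness is now supplied by the messages.

Each node has average power at most $1+\delta+o(1)$. Let a node fall silent if it would otherwise exceed block power $1+2\delta$. By the law of large numbers, this has vanishing probability. Fixing good codebooks and time-sharing sequences gives deterministic encoders. Rescaling to unit power replaces $s$ by $s\sqrt{1+2\delta}$, which costs $O(\delta)$.

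Finally, $\frac12\log(1+s^2+b^2)=\log s+\frac12\log(1+a^2)+o(1)$. Subtract this from $R^*$, let $\delta\to0$, and maximize over $\rho$. The result is $G_k(\beta)$. ∎

### D. The resulting gaps

**Theorem 10.**

*(a) For positive gains with fixed $\mathtt{INR}/\mathtt{SNR}=a^2>2$, as $\mathtt{SNR}\to\infty$,*

$$C_{\{1,4\}}=\tfrac12\log(1+\mathtt{SNR}+\mathtt{INR})+G_1\Big(\frac{2a}{1+a^2}\Big)+o(1).$$

*Moreover, $C_\emptyset=C_{\{2,4\}}<C_{\{1,4\}}<C_{\rm full}$ for all large $\mathtt{SNR}$.*

*(b) Over all symmetric channels with $2\,\mathtt{SNR}+1\le\mathtt{INR}\le\mathtt{SNR}(1+\mathtt{SNR})$ and arbitrary phases,*

$$\sup\big(C_{\{1,4\}}-C_\emptyset\big)=G_1\big(2\sqrt2/3\big)=0.112\ldots\text{ bit}.$$

*(c) Over all symmetric channels in strong interference, and also over those with $\mathtt{INR}<\mathtt{SNR}$,*

$$\sup\big(C_{\rm full}-C_\emptyset\big)\ge\tfrac14\log\tfrac{27}{16}=0.188\ldots\text{ bit}.$$

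*For $J=\{1,4\}$ and $J=\{1,2\}$, the corresponding suprema are at least $\frac12\log\frac{32}{27}=0.122\ldots$ bit.*

*Proof.* For fixed $a>1$ and large $s$, the channel is in strong interference, so (1) applies. If $a^2>2$, then also $b^2\ge2s^2+1$ for large $s$. Part (a) follows from Theorems 3, 5 and 6, since $0<G_1<G_2$.

In the range of part (b), $2sb/(1+s^2+b^2)<2\sqrt2/3$. Theorem 3 gives the upper bound, and part (a) with $a^2\downarrow2$ approaches it. The maximizer in $G_1(\beta)$ is $\rho=(\sqrt{1+3\beta^2}-1)/(3\beta)$, which gives the numerical value.

For part (c) in strong interference, let $a\downarrow1$ in Theorem 6. The maximizers of $G_2(1)$ and $G_1(1)$ are $\rho=1/2$ and $\rho=1/3$. For $a<1$, the one-way outer bound of [20] states that

$$C_\emptyset\le\tfrac12\log(1+s^2)+\tfrac12\log\Big(1+\frac{s^2}{1+b^2}\Big).$$

The right side equals $\frac12\log(1+s^2+b^2)+\log(1/a)+o(1)$. Apply Theorem 6 and let $a\uparrow1$. ∎

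The weak-interference channels used in part (c) lie in the regime where [3] proves a gap of 1.5 bits.

**Table I.** High-SNR gain over non-adaptive coding for positive gains, in bits per user per direction. The limit in SNR is taken first. The last row is the limit $\log_2(1+1/a)$ of the gap between the outer bound of [3] and (1).

| Adaptive nodes | $\mathtt{INR}/\mathtt{SNR}\downarrow1$ | $\mathtt{INR}/\mathtt{SNR}\downarrow2$ | $\mathtt{INR}/\mathtt{SNR}=4$ |
|---|---|---|---|
| $\{2,4\}$ | $0$ | $0$ | $0$ |
| $\{1,4\}$ | $\ge0.122$ | $0.112\ldots$ (exact) | $0.087\ldots$ (exact) |
| $\{1,2\}$ | $\ge0.122$ | $\ge0.112$ | $\ge0.087$ |
| All four | $\ge0.188$ | $\ge0.174$ | $\ge0.140$ |
| Upper bound from [3] | $1$ | $0.772$ | $0.585$ |

## V. Conclusion

The value of partial adaptation in the symmetric two-way Gaussian IC depends on which two nodes adapt. The two transmitters of one direction gain nothing, while either other choice gains a positive constant on suitable channels. For a cross-linked pair, we found the high-SNR gain exactly for positive gains and $\mathtt{INR}/\mathtt{SNR}>2$. The inner bound is asymptotic, and the SNR it requires is far beyond practical values.

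We have not determined the exact gain for a communicating pair, for $\mathtt{INR}/\mathtt{SNR}\le2$, or for general phases. Under full adaptation, the best constant gap in strong interference lies between $0.188$ bit and $1$ bit, and its value remains open.
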